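\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Efficient Active Learning with Abstention: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner that may abstain needs only $\mathrm{polylog}(1/\eps)$ labels to reach Chow's excess error $\eps$. Zhu and Nowak (2022) proved that this can be done efficiently with a regression oracle. Their proof uses a uniform martingale inequality, nested version spaces, and iterative subroutines that approximate confidence intervals. We give a short, self-contained proof that uses none of these. Our learner tests a point by refitting least squares twice, once with each label attached to the point. An i.i.d.\ sample of fixed size then halves the bound on the mass of undecided points, and the theorem follows by induction. The argument recovers their label complexity and proper abstention. It also extends their oracle complexity for convex classes to all classes, which saves a factor $1/\gamma^2$ in the abstention parameter $\gamma$.
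\end{abstract}

\section{Introduction}

An active learner chooses which examples to have labeled, in the hope of using far fewer labels than a passive learner. Noise limits the gain. Near the decision boundary, finding the better label of even one point can take order $1/\eps^2$ queries \citep{kaariainen}. This obstacle disappears if the classifier may abstain at a cost $\frac12-\gamma$, as in the model of \citet{chow}. \citet{puchkin} showed that $\mathrm{polylog}(1/\eps)$ labels then suffice. \citet{zhu} obtained such a guarantee with an algorithm that accesses its function class only through weighted least squares.

The proof of \citet{zhu} has two layers. The statistical layer studies version spaces built from adaptively queried data, and relies on a uniform martingale inequality of \citet{krish19}. The computational layer approximates the range of the version space at a point, using algorithms of \citet{krish17} and \citet{foster18}. The statistical layer must then be checked again in the presence of approximation error.

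In this paper, we work directly with the numbers that the oracle can compute, so there is nothing to approximate. We also make every epoch an ordinary passive regression problem. The resulting proof consists of two lemmas and an induction. Its only outside tools are Sauer's lemma, Hoeffding's lemma and the Chernoff bound.

\subsection{Problem setting}

The setting is that of \citet{zhu}. The learner draws independent points from a distribution $\cD$ on $\cX$ and may query their labels. The label $y\in\{0,1\}$ of $x$ equals $1$ with probability $\eta(x)$. For a distribution $P$ on $\cX$, we write $\|g\|_P^2=\int g^2\,dP$. As usual, all sets and suprema below are assumed to be measurable.

\paragraph{Function approximation.}
The learner knows a class $\cF$ of functions from $\cX$ to $[0,1]$. We write $d$ for its pseudo dimension, which is the VC dimension of $\{(x,\zeta)\mapsto\ind(f(x)>\zeta):f\in\cF\}$. We assume $1\le d<\infty$, since $d=0$ means that $\cF$ is a single function.

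\begin{assumption}[Realizability]
The function $\eta$ belongs to $\cF$.
\end{assumption}

\paragraph{Regression oracle.}
One oracle call takes finitely many triples $(w,x,y)\in\mathbb{R}_+\times\cX\times\{0,1\}$ and returns a minimizer of $\sum w\,(f(x)-y)^2$ over $f\in\cF$. Computation is measured in oracle calls.

\paragraph{Chow's excess error.}
Fix $\gamma\in(0,\frac12)$. Predicting $y$ at $x$ has expected cost $|\eta(x)-y|$, while abstaining, written $\bot$, has cost $\frac12-\gamma$. Chow's excess error of $h:\cX\to\{0,1,\bot\}$ is its expected cost under $\cD$ minus the Bayes error $\int\min_y|\eta(x)-y|\,d\cD$. We say that $h$ \emph{abstains properly} if $h(x)=\bot$ implies $|\eta(x)-\frac12|\le\gamma$.

\subsection{Why do two oracle calls suffice?}
\label{sec:why}

To act safely at $x$, it is enough to have \emph{lower} bounds on the two costs $|\eta(x)-0|$ and $|\eta(x)-1|$. If one label costs at least $\frac12$, the other is Bayes optimal. If both cost at least $\frac12-\gamma$, abstention is proper and costs no more than the Bayes label.

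To bound the cost of $y$ from below, we add the example $(x,y)$ to the data with a fixed weight and minimize the square loss. Since $\eta$ is a candidate and fits the real data well, a large minimum shows that $\eta(x)$ is far from $y$. If neither of the two safe actions is certified, then the two refitted functions differ noticeably at $x$. The disagreement coefficient limits how often this can happen.

\subsection{Contributions and paper organization}

We reprove the main theorem of \citet{zhu}, which is their Theorem~1 and is stated formally in their Theorems~4 and~5. Below, $\theta$ is their value function disagreement coefficient (Definition~\ref{def:theta}).

\begin{theorem}[Informal]
With no low noise assumption, a properly abstaining classifier with Chow's excess error at most $\eps$ can be learned from $\wt O\big(\frac{\theta d}{\gamma^2}\,\mathrm{polylog}\frac1\eps\big)$ labels. Whether or not $\cF$ is convex, training takes $\wt O\big(\frac{\theta d}{\eps\gamma}\big)$ oracle calls and each prediction takes two.
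\end{theorem}

The table shows what replaces each part of the earlier proof. Numbers in the middle column refer to the arXiv version of \citet{zhu}.

\begin{center}
\small
\begin{tabular}{@{}p{0.18\linewidth}p{0.42\linewidth}p{0.33\linewidth}@{}}
\toprule
Task & \citet{zhu} & This paper\\
\midrule
Concentration & Uniform martingale bound, quoted (Lemma 3) & One-sided i.i.d.\ bound, proved here\\[2pt]
Nested query regions & Shrinking radii and concentration (Lemma 4) & True by definition\\[2pt]
Size of query region & Mixtures of sub-probability measures (Proposition 7, Lemmas 5 and 6) & One distribution, one geometric sum\\[2pt]
Excess error & Integrated confidence widths (Lemma 7) & Plug-in bound for the last fit\\[2pt]
Number of labels & Freedman's inequality (Lemmas 1 and 2) & Fixed in advance\\[2pt]
Implementation & Quoted subroutines (Proposition 8) and a schedule of approximation errors & Two exact oracle calls per point\\
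\bottomrule
\end{tabular}
\end{center}

Our algorithm differs from theirs, and their Theorem~4 names their algorithm. For completeness, we also give a short proof for that algorithm, after correcting one tie in its prediction rule. The proof of our main theorem does not use this addition.

\paragraph{Paper organization.}
Section~\ref{sec:related} covers further related work. Section~\ref{sec:main} gives the algorithm and the formal theorem, and Section~\ref{sec:ext} treats the original algorithm. Appendices~\ref{app:conc} and~\ref{app:main} contain the entire proof of the main theorem. Appendix~\ref{app:ext} contains the proof for Section~\ref{sec:ext}.

\subsection{Additional related work}
\label{sec:related}

The closest work is \citet{zhu}, whose algorithm also appears in \citet{thesis}. From it we take the idea of abstaining only with a certificate, and the use of a disagreement coefficient that is uniform over distributions. We know of no simpler earlier proof of their theorem. \citet{sekhari} and \citet{ganju} study regression-based active learning without abstention, with query rules that optimize over a version space. Like us, \citet{ganju} fit each epoch separately and use the last fit on points that remain undecided.

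Repeated halving of an undecided region is the classical analysis of the algorithm of \citet{cal}; see \citet{hanneke} and the boosting of weak confident learners in \citet{kane}. Comparing fits under the two possible labels of a point goes back at least to \citet{dhm} and \citet{beygelzimer}, who use classification oracles. For regression, \citet{krish17} and \citet{foster18} add a fictitious example and search over its weight. We show that one fixed weight is enough here. Replacing a confidence set by a fixed penalty is also the idea of \citet{liu} in reinforcement learning.

Lemma~\ref{lem:conc} is a standard kind of least squares inequality \citep[see][Theorem~11.4]{gyorfi}. We prove it by symmetrization with a negative quadratic term, in the spirit of \citet{liang}.

\section{Efficient active learning by halving}
\label{sec:main}

Algorithm~\ref{alg:main} runs $M$ epochs with $n$ labels each. Its parameters use the coefficient $\theta$, defined below, and
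\[
C(n,\delta):=d\log(3n^2)+3+\log(1/\delta).
\]

\begin{algorithm}[ht]
\caption{Active Learning with Abstention by Halving}
\label{alg:main}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\begin{algorithmic}[1]
\REQUIRE $\eps,\delta\in(0,1)$ and $\gamma\in(0,\frac12)$.
\STATE Let $M$ be the least positive integer with $2^{1-M}\gamma\le\eps$.
\STATE Let $n$ be the least positive integer with $n\ge 2^{15}\theta B/\gamma^2$, where $B:=MC$ and $C:=C(n,\delta/M)$.
\FOR{epoch $m=1,\dots,M$}
\STATE Define, without computing them in advance, $R_m(f):=\sum_{j<m}\big(L_j(f)-L_j(\wh f_j)\big)$ and
\begin{align*}
v_m(x,y)&:=\min_{f\in\cF}\Big\{(f(x)-y)^2+\frac{\gamma}{32}\Big(\frac{R_m(f)}{B}-1\Big)\Big\},\qquad y\in\{0,1\},\\
A_m&:=\Big\{x:\ \max_y v_m(x,y)<\tfrac14\ \text{ and }\ \min_y v_m(x,y)<(\tfrac12-\gamma)^2\Big\}.
\end{align*}
\STATE Draw points $x\sim\cD$ until $n$ labels have been queried. Query $x$ always if $x\in A_m$, and independently with probability $2^{1-m}$ otherwise.
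\STATE Let $L_m(f)$ be the sum of $(f(x)-y)^2$ over these $n$ examples, and get $\wh f_m\in\argmin_{f\in\cF}L_m(f)$.
\ENDFOR
\STATE \textbf{Return} the classifier given by the first case that applies:
\[
\wh h(x):=\begin{cases}
\bot & \text{if } \min_y v_M(x,y)\ge(\frac12-\gamma)^2,\\
1-y & \text{if } v_M(x,y)\ge\frac14 \text{ for a label } y,\\
\ind(\wh f_M(x)\ge\frac12) & \text{if } x\in A_M.
\end{cases}
\]
\end{algorithmic}
\end{algorithm}

The score $v_m(x,y)$ is a lower confidence bound on $(\eta(x)-y)^2$. The set $A_m$ consists of the points where neither safe action of Section~\ref{sec:why} is certified. Two choices keep the analysis short.
\begin{itemize}
\item \textbf{Each epoch's loss is measured against its own minimum.} Every term of $R_m$ is then nonnegative. Hence $v_{m+1}\ge v_m$ and $A_{m+1}\subseteq A_m$, whatever the data are.
\item \textbf{Decided points are occasionally queried.} This bounds the wait for $n$ labels even if $A_m$ is tiny, so the learner never has to estimate $\cD(A_m)$.
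\end{itemize}

The following quantity is due to \citet{foster21}. The uniformity over distributions was added by \citet{zhu}, in whose notation it is $\sup_{f^\star\in\cF,\,\iota>0}\theta^{\mathrm{val}}_{f^\star}(\cF,a,\iota)$.

\begin{definition}[Value function disagreement coefficient]
\label{def:theta}
For $a>0$, let $\theta_a\ge1$ be the least number such that, for all $f^\star\in\cF$, all distributions $P$ on $\cX$, all $t>a$ and all $r>0$,
\begin{equation}
\label{eq:theta}
P\big\{x:\ \exists f\in\cF \text{ with } |f(x)-f^\star(x)|>t \text{ and } \|f-f^\star\|_P^2\le r\big\}\le\frac{\theta_a\,r}{t^2}.
\end{equation}
\end{definition}

Letting $t\downarrow a$ shows that \eqref{eq:theta} also holds at $t=a$. We only use it with $f^\star=\eta$.

\begin{theorem}
\label{thm:main}
Let $\theta:=\theta_{\gamma/4}<\infty$. Algorithm~\ref{alg:main} queries exactly
\begin{equation}
\label{eq:labels}
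nM=O\Big(\frac{\theta M^2}{\gamma^2}\Big(d\log\frac{\theta dM}{\gamma}+\log\frac1\delta\Big)\Big)
\end{equation}
labels, where $M\le\lceil\log_2\frac1\eps\rceil$. With probability at least $1-2\delta$, the classifier $\wh h$ has Chow's excess error at most $\eps$ and abstains properly, and training uses at most $M+16n\gamma/\eps=\wt O\big(\frac{\theta d}{\eps\gamma}\big)$ oracle calls. Evaluating $\wh h$ at a point takes two oracle calls.
\end{theorem}

\paragraph{Comparison to \citet{zhu}.}
Their efficient algorithm (Theorem~5 there) is given the same coefficient $\theta_{\gamma/4}$, has the same success probability, and uses
\begin{equation}
\label{eq:zn}
O\Big(\frac{\theta d}{\gamma^2}\cdot\log^2\frac{\theta d}{\eps\gamma}\cdot\log\frac{\theta d}{\eps\gamma\delta}\Big)
\end{equation}
labels. The bound \eqref{eq:labels} implies \eqref{eq:zn}.

\paragraph{Computational efficiency.}
\citet{zhu} use $\wt O(\frac{\theta d}{\eps\gamma^3})$ calls for general classes and $\wt O(\frac{\theta d}{\eps\gamma})$ calls for closed convex classes. Their predictions take $\wt O(\gamma^{-2}\log^2\frac{\theta d}{\eps})$ and $\wt O(\log\frac1\gamma)$ calls, respectively. Theorem~\ref{thm:main} meets all four bounds. To make our training bound hold on every run, halt when it would be exceeded; this affects only runs already counted as failures.

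\section{Extension to the original algorithm}
\label{sec:ext}

We now recall Algorithm~1 of \citet{zhu}. In this section and Appendix~\ref{app:ext}, $\theta:=\theta_{\gamma/2}$, and the symbols $M$, $\wh f_m$ and $A_m$ refer to that algorithm. For suitable absolute constants $c_1,c_2$, its parameters are
\[
T=\Big\lceil c_2\frac{\theta d}{\eps\gamma}\log\frac{\theta d}{\eps\gamma\delta}\Big\rceil,\quad
M=\lceil\log_2T\rceil,\quad C_\delta=c_1d\log\frac T\delta,\quad \beta_m=(M-m+1)C_\delta .
\]
Let $\wh L_m$ be the square loss summed over all labels queried before epoch $m$, and let $\wh f_m$ minimize it. Put $\cF_m=\{f\in\cF:\wh L_m(f)\le\wh L_m(\wh f_m)+\beta_m\}$. Let $l_m(x)$ and $u_m(x)$ be the infimum and supremum of $f(x)$ over $\cF_m$. Epoch $m<M$ draws $n_m=\max\{2,2^{m-1}\}$ points and queries those in
\[
A_m=\big\{x:\ l_m(x)<\tfrac12<u_m(x)\ \text{ and }\ [l_m(x),u_m(x)]\not\subseteq[\tfrac12-\gamma,\tfrac12+\gamma]\big\}.
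\]
The output abstains if $[l_M(x),u_M(x)]\subseteq[\frac12-\gamma,\frac12+\gamma]$. Otherwise it predicts $\ind(\wh f_M(x)\ge\frac12)$, except that we resolve the tie $\wh f_M(x)=u_M(x)=\frac12$ in favor of label $0$.\footnote{Some such convention is necessary. If $\cF$ consists of the constants $0$ and $\frac12$ and $\eta=0$, then nothing is ever queried, and the oracle may return $\wh f_M=\frac12$.}

\begin{theorem}[\citealp{zhu}, Theorem~4]
\label{thm:orig}
With probability at least $1-2\delta$, this algorithm has Chow's excess error at most $\eps$, and its number of queries is bounded by \eqref{eq:zn} with $\theta=\theta_{\gamma/2}$.
\end{theorem}

Our proof keeps their argument for the nesting of the sets $\cF_m$. It uses only the latest epoch to bound the query region, and it bounds the error by Cauchy--Schwarz.

\appendix

\section{Concentration results}
\label{app:conc}

We use three textbook facts.
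\begin{itemize}
\item \textbf{Sauer's lemma.} A class of VC dimension at most $d$ has at most $(N+1)^d$ patterns on $N$ points.
\item \textbf{Hoeffding's lemma.} If $W$ takes values in an interval of length $b$, then $\E e^{W}\le e^{\E W+b^2/8}$.
\item \textbf{Chernoff bound.} If $W$ is binomial with mean $\mu$, then $\Pp(W\le\mu/2)\le e^{-\mu/8}$.
\end{itemize}

\begin{lemma}
\label{lem:conc}
Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $x_i\sim P$ and $y_i\mid x_i\sim\mathrm{Bernoulli}(\eta(x_i))$. Put $L(f)=\sum_i(f(x_i)-y_i)^2$. If $\cF$ has pseudo dimension at most $d$, then with probability at least $1-\delta$,
\[
L(f)-L(\eta)\ge\frac n4\|f-\eta\|_P^2-C(n,\delta)\qquad\text{for all } f\in\cF .
\]
\end{lemma}

\begin{proof}
Write $\Delta_f=(f-\eta)^2$ and $\ell_f(x,y)=(f(x)-y)^2-(\eta(x)-y)^2$. Given $x$, the variable $\ell_f(x,y)$ has mean $\Delta_f(x)$, and its two values differ by $2|f(x)-\eta(x)|$. By Hoeffding's lemma,
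\begin{equation}
\label{eq:mgf}
\E\big[e^{-\ell_f(x,y)}\mid x\big]\le e^{-\Delta_f(x)/2}.
\end{equation}
Draw independent copies $x_i'\sim P$ and set $Z_f=\sum_i\big(\frac14\Delta_f(x_i')-\ell_f(x_i,y_i)\big)$. Condition on the unordered pairs $\{x_i,x_i'\}$. The summands remain independent. If $\Delta_f$ takes the values $a,b\in[0,1]$ on the $i$th pair, then by \eqref{eq:mgf} the exponential of the $i$th summand has mean at most
\[
\tfrac12\big(e^{a/4-b/2}+e^{b/4-a/2}\big)=e^{-(a+b)/8}\cosh\tfrac{3(a-b)}8\le e^{-(a+b)/8+9(a-b)^2/128}\le1 .
\]
So $e^{Z_f}$ has conditional mean at most $1$ for each $f$.

Group the functions in $\cF$ by the $2n^2$ bits $\ind(f(z)>k/n)$, where $z$ runs over the $2n$ points and $0\le k<n$. By Sauer's lemma there are at most $(3n^2)^d$ groups. Two functions in one group differ by at most $1/n$ at each of these points, so their values of $Z_f$ differ by at most $\frac12+2<3$. Summing over one representative of each group gives
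\[
\E\exp\Big(\sup_fZ_f\Big)\le e^3(3n^2)^d .
\]
By Jensen's inequality, this bound still holds when $Z_f$ is replaced by its mean over the $x_i'$, which is $\frac n4\|f-\eta\|_P^2-L(f)+L(\eta)$. Markov's inequality finishes the proof.
\end{proof}

\section{Proofs of results in Section~\ref{sec:main}}
\label{app:main}

Let $q_m(x)$ be $1$ on $A_m$ and $2^{1-m}$ elsewhere, and let $p_m=\int q_m\,d\cD$ be the probability of a query in epoch $m$. Given the earlier epochs, the $n$ examples of epoch $m$ are i.i.d., with marginal $dP_m=q_m\,d\cD/p_m$ and regression function $\eta$. In particular, $\cD=p_mP_m$ on subsets of $A_m$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:conc} and a union bound, with probability at least $1-\delta$,
\begin{equation}
\label{eq:good}
L_m(f)-L_m(\eta)\ge\frac n4\|f-\eta\|_{P_m}^2-C\qquad\text{for all } m\le M \text{ and } f\in\cF.
\end{equation}
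Assume \eqref{eq:good}. Taking $f=\wh f_m$ gives $L_m(\eta)-L_m(\wh f_m)\le C$ and $\|\wh f_m-\eta\|_{P_m}\le\sqrt{4C/n}\le\gamma/4$. The first bound yields $R_m(\eta)\le B$. Using $\eta$ as a candidate in the definition of $v_m$, we get
\begin{equation}
\label{eq:valid}
v_m(x,y)\le(\eta(x)-y)^2\qquad\text{for all } m,x,y.
\end{equation}

\emph{Halving.} We claim that $\cD(A_m)\le2^{1-m}$, and hence $p_m\le2^{2-m}$. This is trivial for $m=1$. Lemma~\ref{lem:quarter} below gives $P_m(A_{m+1})\le\frac14$. Since $A_{m+1}\subseteq A_m$, the claim for $m$ implies
\[
\cD(A_{m+1})=p_mP_m(A_{m+1})\le2^{-m}.
\]

\emph{Excess error.} If $\wh h(x)=\bot$, then by \eqref{eq:valid} both labels cost at least $\frac12-\gamma$, so the abstention is proper. If $v_M(x,y)\ge\frac14$, then $y$ costs at least $\frac12$, so $1-y$ is Bayes optimal. Thus no point outside $A_M$ has positive excess cost. At a point of $A_M$, the excess cost is zero unless $\frac12$ lies between $\wh f_M(x)$ and $\eta(x)$, in which case it is at most $|2\eta(x)-1|\le2|\wh f_M(x)-\eta(x)|$. Chow's excess error is therefore at most
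\[
2\int_{A_M}|\wh f_M-\eta|\,d\cD\le2p_M\|\wh f_M-\eta\|_{P_M}\le2^{1-M}\gamma\le\eps .
\]

\emph{Labels.} Put $K=2^{15}\theta M/\gamma^2$, so that $n$ is the least solution of $n\ge K\,C(n,\delta/M)$. Since $2Kd\log n\le n/2+2Kd\log(4Kd)$, we have $n=O(Kd\log(Kd)+K\log\frac1\delta)$. This gives \eqref{eq:labels}. The bound on $M$ follows from $\gamma<\frac12$.

\emph{Oracle calls.} The value $v_m(x,y)$ takes one call, with weight $1$ on all examples of earlier epochs and weight $32B/\gamma$ on $(x,y)$. So a membership test for $A_m$, or a prediction, takes two calls. Epoch $1$ queries every point and needs no tests. We always have $p_m\ge2^{1-m}$. By the Chernoff bound, epoch $m$ therefore needs more than $2^mn$ draws with probability at most $e^{-n/4}\le\delta/M$. Outside a further event of probability $\delta$, the tests take at most $\sum_{m=2}^M2^{m+1}n\le16n\gamma/\eps$ calls, because $2^M<4\gamma/\eps$ when $M\ge2$. The fits $\wh f_m$ take $M$ more calls.
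\end{proof}

\subsection{Supporting lemma}

\begin{lemma}
\label{lem:quarter}
If \eqref{eq:good} holds, then $P_m(A_{m+1})\le\frac14$ for every $m<M$.
\end{lemma}

\begin{proof}
Fix $x\in A_{m+1}$, and let $f_y$ attain the minimum in $v_{m+1}(x,y)$. Since $R_{m+1}\ge0$, we have $(f_y(x)-y)^2\le v_{m+1}(x,y)+\gamma/32$. For $\gamma<\frac12$,
\[
(\tfrac12-\gamma)^2+\tfrac\gamma{32}\le(\tfrac12-\tfrac{3\gamma}4)^2
\qquad\text{and}\qquad
\tfrac14+\tfrac\gamma{32}\le(\tfrac12+\tfrac\gamma4)^2 .
\]
By the definition of $A_{m+1}$, one of $f_0(x)$ and $1-f_1(x)$ is thus below $\frac12-\frac{3\gamma}4$, and the other is below $\frac12+\frac\gamma4$. Adding them gives $f_1(x)-f_0(x)>\gamma/2$. So for some $y$, the function $f=f_y$ satisfies
\[
s:=|f(x)-\eta(x)|>\gamma/4 .
\]

This function is close to $\eta$ under $P_m$. Indeed, \eqref{eq:valid} gives
\[
\frac\gamma{32}\Big(\frac{R_{m+1}(f)}B-1\Big)\le(\eta(x)-y)^2-(f(x)-y)^2\le2s .
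\]
Also $L_m(f)-L_m(\eta)\le L_m(f)-L_m(\wh f_m)\le R_{m+1}(f)$. By \eqref{eq:good}, $C\le B$ and $s>\gamma/4$,
\[
\|f-\eta\|_{P_m}^2\le\frac4n\big(R_{m+1}(f)+C\big)\le\frac{4B}n\Big(2+\frac{64s}\gamma\Big)\le\frac{288Bs}{n\gamma}\le\frac{\gamma s}{64\,\theta}.
\]

Put $t_k=2^k\gamma/4$, and choose $k\ge0$ with $t_k<s\le2t_k$. Then $x$ belongs to the set in \eqref{eq:theta} with $P=P_m$, $t=t_k$ and $r=\gamma t_k/(32\theta)$. These sets therefore cover $A_{m+1}$, and
\[
P_m(A_{m+1})\le\sum_{k\ge0}\frac{\gamma}{32\,t_k}=\frac14 .\qedhere
\]
\end{proof}

\section{Omitted details for Section~\ref{sec:ext}}
\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
Let $C=C(T,\delta/(2M))$. Choose $c_1$ so that $C_\delta\ge2C$, and then $c_2$ so that $T\ge128\,\theta C_\delta/(\eps\gamma)$. Put $G_m(f)=\wh L_m(f)-\wh L_m(\eta)$. We first show that, with probability at least $1-\delta$, all $f\in\cF$ satisfy
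\begin{equation}
\label{eq:two}
G_m(f)\ge-C\quad(m\le M),\qquad
G_{m+1}(f)-G_m(f)\ge\frac{n_m}4\int_{A_m}(f-\eta)^2\,d\cD-C\quad(m<M).
\end{equation}
For the first bound, condition on the $N\le T$ points drawn before epoch $m\ge2$ (note that $G_1=0$). Each query decision then depends only on earlier labels. Integrating out the labels from last to first with \eqref{eq:mgf} gives $\E e^{-G_m(f)}\le1$. The grouping in the proof of Lemma~\ref{lem:conc} gives $\E\sup_fe^{-G_m(f)}\le e^2(3N^2)^d$, and Markov's inequality applies. The second bound is Lemma~\ref{lem:conc} for epoch $m$, given the past, with the class $\{f\ind_{A_m}:f\in\cF\}$ and the labels $y\ind_{A_m}(x)$. Each of these at most $2M$ statements fails with probability at most $\delta/(2M)$.

\emph{Query regions.} Assume \eqref{eq:two}. Its first bound gives $\eta\in\cF_m$ for all $m$. Any $f\in\cF_{m+1}$ has $G_{m+1}(f)\le\beta_{m+1}$, so
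\begin{equation}
\label{eq:both}
\big(G_m(f)-G_m(\wh f_m)\big)+\frac{n_m}4\int_{A_m}(f-\eta)^2\,d\cD\le\beta_{m+1}+2C\le\beta_m .
\end{equation}
Both terms on the left are nonnegative. The first shows that $\cF_{m+1}\subseteq\cF_m$, and hence $A_{m+1}\subseteq A_m$. At any $x\in A_{m+1}$ we have $u_{m+1}(x)-l_{m+1}(x)>\gamma$, so some $f\in\cF_{m+1}$ has $|f(x)-\eta(x)|>\gamma/2$. The second term bounds the distance from this $f$ to $\eta$. Applying \eqref{eq:theta} with $P=\cD(\cdot\mid A_m)$, $t=\gamma/2$ and $r=4\beta_m/(n_m\cD(A_m))$ gives
\begin{equation}
\label{eq:mass}
\cD(A_{m+1})\le\frac{16\,\theta\beta_m}{n_m\gamma^2}.
\end{equation}
This bound is trivial if $\cD(A_m)=0$.

\emph{Excess error.} Since $\eta\in\cF_M$, outside $A_M$ the output either abstains properly or predicts a Bayes label. On $A_M$ we use the plug-in bound of Appendix~\ref{app:main}. By Cauchy--Schwarz, \eqref{eq:both} and \eqref{eq:mass}, the excess error is at most
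\[
2\Big(\cD(A_M)\int_{A_{M-1}}(\wh f_M-\eta)^2\,d\cD\Big)^{1/2}
\le\frac{16\sqrt\theta\,\beta_{M-1}}{\gamma\,n_{M-1}}
\le\frac{128\sqrt\theta\,C_\delta}{\gamma T}\le\eps .
\]

\emph{Labels.} Given the past, the number $W_m$ of queries in epoch $m$ is binomial with mean $\mu_m=n_m\cD(A_m)$, so $e^{W_m}$ has conditional mean at most $e^{2\mu_m}$. With probability at least $1-\delta$, therefore, $W_m\le2\mu_m+\log(M/\delta)$ for all $m$. By \eqref{eq:mass}, $\mu_m\le32\,\theta\beta_{m-1}/\gamma^2$ for $m\ge2$.

The epochs with $2^m\le C_\delta$, which include the first, draw at most $C_\delta$ points in total. The number of remaining epochs $m<M$ is $J\le1+\log_2(T/C_\delta)=O(\log\frac\theta{\eps\gamma})$, and each of them has $\beta_{m-1}\le(J+2)C_\delta$. The total number of queries is $O(\theta J^2C_\delta/\gamma^2)$. Since $C_\delta=O(d\log\frac{\theta d}{\eps\gamma\delta})$, this is within \eqref{eq:zn}.
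\end{proof}

\end{document}
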